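# The local bootstrap for Markov processes with unbounded support

Claude

*Autonomous unpublished manuscript*

## Abstract

The local bootstrap of Paparoditis and Politis (2002) is shown to be consistent for linear statistics of a Markov process of order $p$ with unbounded support. The data are not truncated and the transition density need not be continuous. We assume that this density is bounded and locally bounded away from zero, and that a geometric drift condition holds with a Lyapunov function whose logarithm is uniformly continuous. The summand must be almost everywhere continuous and satisfy a growth condition. Resampling starts at an observed state and uses a light-tailed kernel with a monotonicity property, such as the Gaussian. The width may be of any order $T^{-\delta}$ with $0<\delta<1/p$, twice the earlier range. Convergence holds in probability, and almost surely along the sample sizes at which the last observed state lies in a fixed bounded set. Examples show that the almost sure statement can fail if this restriction is dropped or if $\delta>1/p$.

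*MSC:* primary 62G09; 62M05; secondary 62M10

*Keywords:* Drift condition; Markov dependence; Nonlinear time series; Regeneration; Resampling

## 1. Introduction

This paper studies the local bootstrap for a strictly stationary real-valued Markov process $\{X_t\}$ of order $p$, observed at times $1,\dots,T$. The leading example is

$$X_t=\psi(X_{t-1},\dots,X_{t-p})+v(X_{t-1},\dots,X_{t-p})\,\epsilon_t \tag{1}$$

with i.i.d. errors. The procedure builds a pseudo-series one value at a time. It looks for places where the data resemble the last $p$ values generated, chooses one with kernel weights of width $b$, and appends the observation that came next.

Paparoditis and Politis (2002), referred to below as PP, proved that this scheme consistently estimates the variance and the distribution of linear statistics. Their Theorem 4.1 requires compact support, a positive transition density, Lipschitz conditions, and $b\asymp T^{-\delta}$ with $\delta<1/(2p)$. Compactness excludes (1) with Gaussian errors, and hence all four models in their simulations, whose errors are Gaussian or Gaussian mixtures. For unbounded support, their Remark 3.2 suggests truncating the data, under a polynomial lower bound for the stationary density.

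We show that the unmodified procedure is valid on unbounded state spaces. Compactness is replaced by a drift condition, a growth condition on the statistic and shape conditions on the kernel. Local positivity is kept, the Lipschitz conditions on the densities are removed, and every $\delta<1/p$ is allowed.

The difficulty is that a neighborhood in the tail of the sample may contain only one or two observations. There the estimated transition law is inconsistent, and the bootstrap chain need not inherit the drift inequality. A pseudo-series of length $T$ visits these regions, so we must prove that it cannot be trapped in them. We do so by revealing the data only as bootstrap paths reach them. A newly revealed transition has nearly the true transition law, however few neighbors it has.

Earlier work on bootstrap Markov chains has mostly relied on consistent estimation of the transition law. Rajarshi (1990) simulated from a kernel estimate of the transition density, and Horowitz (2003) obtained higher-order refinements for such a scheme under smoothness conditions. For residual resampling in model (1), Franke et al. (2002) constructed estimators for which the bootstrap process is geometrically ergodic. The local bootstrap has been applied to kernel estimators (Paparoditis and Politis, 2001), reversibility tests (Beare and Seo, 2014) and prediction (Pan and Politis, 2016). On a bounded domain and under smoothness, uniform consistency of kernel estimates of the transition distribution for $\delta<1/p$ is known; see, e.g., Dai et al. (2026, Lemma 3.1). Block and regenerative bootstraps (Künsch, 1989; Bertail and Clémençon, 2006) do not need compact support, but they are different algorithms. We know of no earlier validity theorem for linear statistics under untruncated local resampling with unbounded support.

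Two ideas in the proofs are borrowed. One is the splitting construction of Nummelin (1978). The other is to control a walk in a random environment by letting several walks generate the environment as they move, as Bordenave et al. (2018) do for random digraphs.

Section 2 gives the assumptions and the algorithm. Section 3 describes the bootstrap chain, and Section 4 contains the main theorem. Section 5 gives examples and counterexamples, and Section 6 concludes. Proofs are in Appendix A.

## 2. The local bootstrap

### 2.1. Notation and assumptions

The process takes values in a finite union $S$ of nondegenerate closed intervals, which may be unbounded. Put $\mathbf S=S^p$ and $Y_t=(X_t,\dots,X_{t-p+1})$. Let $P$ be the transition kernel of $\{Y_t\}$ and $\pi$ its stationary law. We write $\|\cdot\|$ for the maximum norm of a vector, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for measures. The letters $c,C$ denote positive constants that may change from line to line.

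**(C1)** The conditional law of $X_{t+1}$ given $Y_t=x$ has a density $f(y|x)\le M<\infty$, which is bounded away from zero on every bounded subset of $S\times\mathbf S$.

**(C2)** There are $\lambda\in(0,1)$, $B<\infty$ and $V:\mathbb R^p\to[1,\infty)$ such that $PV\le\lambda V+B$ on $\mathbf S$. Moreover, $\log V$ is uniformly continuous and $V(x)\to\infty$ as $\|x\|\to\infty$.

By (C1) the chain is irreducible and aperiodic, and bounded sets are small. Thus (C2) implies $\int V\,d\pi<\infty$ and geometric decay of the $\beta$-mixing coefficients (Meyn and Tweedie, 1993, Chapters 15 and 16). The density $f_Y$ of $\pi$ is at most $M^p$ and is bounded away from zero on bounded subsets of $\mathbf S$.

For compact $S$, (C2) is automatic. Condition (C1) then consists of the upper bound in (A2) of PP and the lower bound used in the proof of their Theorem 3.4.

**(K1)** The kernel $W$ is a bounded, Lipschitz, strictly positive probability density on $\mathbb R^p$. If $S$ is unbounded, then in addition, for some $a>0$ and all $u$,
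$$W(u)\le C\exp(-\|u\|^a),\qquad W(0,u_1,\dots,u_{p-1})\ge W(u_1,\dots,u_p).$$

**(K2)** $b\asymp T^{-\delta}$ with $0<\delta<1/p$.

The last inequality in (K1) holds for products of a univariate density that is maximal at zero. In particular, the Gaussian product kernel satisfies (K1). We set
$$\kappa=\min\{\delta,1-p\delta\},\qquad L=\lceil\log T\rceil,\qquad D=L^{29}.$$

Fix $R$ so large that $(-R,R)$ meets the interior of $S$ and contains its boundary, and that $PV\le\frac{1+\lambda}2V$ at all $x\in\mathbf S$ with $\|x\|>R$. Define
$$\mathbf C=\mathbf S\cap[-R-1,R+1]^p,\qquad \mathcal T_R=\{T:\|Y_T\|\le R\}.$$
A statement holds *eventually* if, with probability one, it holds for all sufficiently large $T\in\mathcal T_R$. For compact $S$ we have $\mathbf C=\mathbf S$, and $\mathcal T_R$ contains every sample size.

### 2.2. The resampling scheme

For $x\in\mathbf S$ and $p\le j\le T-1$ let
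$$\omega_j(x)=\frac{W((x-Y_j)/b)}{\sup W},\qquad d(x)=\sum_{j=p}^{T-1}\omega_j(x),\qquad w_j(x)=\frac{\omega_j(x)}{d(x)}.$$
The algorithm has two steps.

1. Draw the starting state $Y_p^*$ from a distribution on $\mathcal E_T=\{X_1,\dots,X_T\}^p$.
2. Given $Y_t^*=x$, pick the index $j$ with probability $w_j(x)$ and set $X_{t+1}^*=X_{j+1}$. The new state is $x^{(j)}=(X_{j+1},x_1,\dots,x_{p-1})$.

Let $Q$ be the resulting transition kernel on $\mathcal E_T$. Write $\xi_t=Y_{p+t}^*$, and let $J_t$ be the index picked at $\xi_t$. Conditional probability and expectation given the data are denoted by $P^*$ and $E^*$.

A starting distribution is *admissible* if it is concentrated on $(\mathbf C\cap\mathcal E_T)\cup\{Y_p,\dots,Y_T\}$. It may depend on the data. If $p=1$ or $S$ is compact, every starting distribution is admissible, including the stationary distribution of $Q$.

## 3. Properties of the local bootstrap

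Conditions (C1), (C2), (K1) and (K2) are assumed throughout this section.

### 3.1. Behavior on a bounded set

The first result shows that $\mathbf C$ is a small set for the bootstrap chain, uniformly in $T$.

**Theorem 3.1.** *There are $k_0\in\mathbb N$ and $c>0$ such that eventually, for some probability measure $\nu_T$ and all $x\in\mathbf C\cap\mathcal E_T$,*
$$Q(x,\mathbf C)\ge c,\qquad Q^{k_0}(x,\cdot)\ge c\,\nu_T(\cdot).$$

### 3.2. Excursions and weak dependence

Let $\tau=\min\{t\ge1:\xi_t\in\mathbf C\}$. The next theorem is the main step in removing compactness.

**Theorem 3.2.** *There are $\rho<1$ and $C<\infty$ such that, for every $\kappa'<\kappa$, the following hold eventually.*

(i) *For all $x\in\mathbf C\cap\mathcal E_T$, $n\ge1$ and $u\ge1$,*
$$P_x^*(\tau>n,\ V(\xi_n)\ge u)\le C\rho^n/u+T^{-\kappa'}.$$

(ii) *For every admissible start, $P^*(\tau>D)\le e^{-L^2/2}$.*

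These estimates determine the dependence structure of the pseudo-series.

**Theorem 3.3.** (i) *There are probability measures $\pi_T$ such that, for every $A>0$, eventually*
$$E^*\|Q^k(\xi_s,\cdot)-\pi_T\|\le C_Ak^{-A}$$
*for all admissible starts, $D\le s\le T$ and $1\le k\le T$.*

(ii) *For every $h$, with probability one, the bootstrap law of $(\xi_s,\dots,\xi_{s+h})$ converges weakly to the law of $(Y_p,\dots,Y_{p+h})$ as $T\to\infty$ through $\mathcal T_R$. The convergence is uniform over admissible starts and $2D\le s\le T$.*

## 4. Applications

### 4.1. Linear statistics

For a Borel function $g:S^m\to\mathbb R^l$ let
$$\hat\theta_T=\frac1{T-m+1}\sum_{t=1}^{T-m+1}g(X_t,\dots,X_{t+m-1}),\qquad\theta=E\hat\theta_T.$$
Let $\hat\theta_T^*$ be the same statistic computed from $X_1^*,\dots,X_T^*$, and put $\theta^*=E^*\hat\theta_T^*$. With $U(y)=\inf\{V(x):x\in\mathbf S,\ x_1=y\}$, we assume:

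**(G)** The function $g$ is continuous at Lebesgue almost every point, and $\|g(y_1,\dots,y_m)\|^q\le C\sum_{i=1}^mU(y_i)$ for some $q>2/\kappa$.

The growth condition holds for every bounded $g$. Under (C1), (C2) and (G), the central limit theorem of Ibragimov (1962) gives $\sqrt T(\hat\theta_T-\theta)\Rightarrow N(0,\Sigma_g)$, where $\Sigma_g$ is the sum of the autocovariance matrices of the summands. Let $d_0$ denote the Kolmogorov distance.

**Theorem 4.1.** *Assume (C1), (C2), (K1), (K2) and (G). With probability one, as $T\to\infty$ through $\mathcal T_R$ and uniformly over admissible starts,*

1. $\operatorname{Cov}^*(\sqrt T\,\hat\theta_T^*)\to\Sigma_g$;
2. *if $\Sigma_g$ is nonsingular,*
$$d_0\big\{\mathcal L(\sqrt T(\hat\theta_T^*-\theta^*)\mid X_1,\dots,X_T),\ \mathcal L(\sqrt T(\hat\theta_T-\theta))\big\}\to0.$$

*In particular, if resampling starts in $\{Y_p,\dots,Y_T\}$, both limits hold in probability along the full sequence of sample sizes. If $S$ is compact, they hold almost surely along the full sequence, for any start.*

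**Remark 4.1.** The proof also gives $\theta^*\to\theta$. The delta method therefore extends the distributional result to continuously differentiable functions of means with positive limiting variance, such as sample autocorrelations.

### 4.2. Time reversibility

PP measure irreversibility at lag $h$ by the proportion $\hat P_h$ of times at which $X_t>X_{t-h}$. The function $g=1\{y_{h+1}>y_1\}$ satisfies (G), so Theorem 4.1 immediately extends their Proposition 4.1.

**Corollary 4.1.** *Under (C1), (C2), (K1) and (K2), the conclusions of Theorem 4.1 hold for $\hat P_h$.*

## 5. Practical aspects and examples

### 5.1. Models covered

Consider (1) with $\psi$ and $v$ locally bounded and $\inf v>0$. Suppose that the error density is bounded and locally bounded away from zero, and that $\|\epsilon_t\|_s=(E|\epsilon_t|^s)^{1/s}<\infty$ for some $s\ge1$. Suppose also that, for some norm $|\cdot|_*$,
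$$\limsup_{\|x\|\to\infty}\frac{|(\psi(x),x_1,\dots,x_{p-1})|_*+v(x)\,\|\epsilon_t\|_s\,|(1,0,\dots,0)|_*}{|x|_*}<1 .$$
Then (C1) holds with $S=\mathbb R$, and Minkowski's inequality gives (C2) with $V=1+|x|_*^s$. An almost everywhere continuous $g$ of polynomial growth of degree $k$ satisfies (G) if $s>2k/\kappa$. Discontinuous functions $\psi$ and $v$, as in threshold models, are allowed.

The four models of Example 5.1 in PP satisfy these conditions for every $s$. In the AR and ARC models the companion matrix has spectral radius $\sqrt{0.6}$. In the NLAR model $\psi(x)=o(\|x\|)$. In the EXP model $|\psi(x)|\le0.9|x_2|+C$, and one may take $|x|_*=\max(|x_1|,\sqrt{0.9}\,|x_2|)$.

The rule of thumb of PP has order $T^{-1/(p+4)}$. A nonrandom width of this order satisfies (K2) for every $p$, whereas $\delta<1/(2p)$ restricts it to $p\le3$.

### 5.2. Limits of almost sure validity

The observed state $Y_T$ has no successor in the sample, and this can create a trap. In both results below, $W$ is the Gaussian product kernel and resampling starts at $Y_{T-1}$. The function $g$ is real, bounded and almost everywhere continuous, with $\Sigma_g>0$.

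**Proposition 5.1.** *Let (C1) hold with $S=[0,1]$, and let $b\asymp T^{-\delta}$ with $\delta>1/p$. Then, almost surely, the bootstrap variance in Theorem 4.1 has lower limit zero and the Kolmogorov distance has upper limit at least $1/2$.*

**Proposition 5.2.** *Let $X_t=0.9X_{t-1}+\epsilon_t$, with Student errors having at least two degrees of freedom, and let $0<\delta<1$. Then the assumptions of Theorem 4.1 hold, but along the full sequence of sample sizes so does the conclusion of Proposition 5.1.*

Thus Theorem 4.1 cannot be extended to any $\delta>1/p$, and $\mathcal T_R$ cannot be omitted from its almost sure part.

## 6. Conclusions

Under the conditions of Theorem 4.1, local resampling needs neither compact support nor a smooth transition law. The tails need not be estimated consistently, because the bootstrap chain leaves them quickly.

Some questions are not settled here. We do not claim that the exponent $2/\kappa$ in (G) is optimal. We have not treated $\delta=1/p$, convergence in probability for larger $\delta$, or data-dependent widths. For $p>1$ and unbounded $S$, the stationary start of the bootstrap chain is not covered.

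## Appendix A. Proofs

Inequalities are asserted for large $T$. A probability is *negligible* if it is $O(T^{-A})$ for every $A$.

### A.1. Estimates on bounded sets

Let $0\le h\le H$, and let $\Sigma$ be the sum of $h(X_{j+1},Y_j)$ over an interval of indices $j<T$. For each fixed $\varepsilon>0$,
$$|\Sigma-E\Sigma|\le\varepsilon E\Sigma+HL^4\tag{A.1}$$
except with negligible probability, uniformly in $h$.

To see this, split the indices into residue classes modulo $L^2$. Within a class, the joint law of the terms is at total variation distance at most $T\beta(L^2-p)$ from the product law. Under the product law, Bernstein's inequality bounds the probability of a deviation larger than $\varepsilon$ times the mean plus $HL^2$ by $2e^{-cL^2}$. Summing over the classes gives (A.1). By $\beta$-mixing, $h$ may also depend on observations at least $2L^2$ steps before the interval, the mean being computed with $h$ held fixed.

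Let $W'\ge0$ be bounded, Lipschitz and integrable, and let $\varphi$ be bounded and measurable. Applying (A.1) on a grid of mesh $T^{-3}$ gives, almost surely and uniformly on bounded sets,
$$\frac1{Tb^p}\sum_jW'\Big(\frac{x-Y_j}b\Big)\varphi(Y_{j+1})-\int W'(u)\,(f_YP\varphi)(x-bu)\,du\to0.\tag{A.2}$$
Taking $\varphi=1$, we obtain on every bounded subset of $\mathbf S$
$$cTb^p\le d(x)\le CTb^p,\qquad\#\{j:\|x-Y_j\|\le Ab\}\le C_ATb^p.\tag{A.3}$$
Multiplying $W$ by a Lipschitz cutoff also gives
$$\sum_{j:\|x-Y_j\|>Ab}w_j(x)\le C\int_{\|u\|>A-1}W+o(1).\tag{A.4}$$

**Lemma A.1.** *Let $\xi_0$ be uniform on those $Y_j$, $j<T$, that lie in $\mathbf C$. Almost surely, for every $t$, the law of $(\xi_0,\dots,\xi_t)$ converges weakly to that of the chain with kernel $P$ started from $\pi(\cdot\,|\mathbf C)$.*

**Proof.** Partition $\mathbb R^p$ into cubes of side $b$. We claim that for each $t$ and $\varepsilon>0$ there are events $\Gamma$, with $P^*(\Gamma)\ge1-\varepsilon$, on which $\xi_t$ lies in a fixed bounded set, such that
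$$P^*(\Gamma,\ \xi_t\in z)\le Cb^p\quad\text{for every cube }z.\tag{A.5}$$
For $t=0$ this follows from (A.3) and the ergodic theorem.

Assume the claim for $t$. By (A.4) we may also require $\|\xi_t-Y_{J_t}\|\le Ab$, at an arbitrarily small cost in probability. On the new event each value of $J_t$ has probability at most $C/T$, by (A.3) and (A.5). By the ergodic theorem we may therefore require, again at small cost, that $Y_{J_t+1}$ lie in a bounded set. Now $\xi_{t+1}\in z$ forces $Y_{J_t+1}$ to be within $Ab$ of $z$, which leaves at most $CTb^p$ indices. This proves the claim for $t+1$.

Let $\varphi$ be bounded and Lipschitz. Choose a uniformly continuous $h$ with $|h|\le\sup|\varphi|$ such that $e=f_Y|P\varphi-h|$ has integral at most $\eta$. Since $\|x^{(j)}-Y_{j+1}\|\le\|x-Y_j\|$, relations (A.2)–(A.4) give, on bounded sets,
$$|Q\varphi(x)-h(x)|\le C\int W(u)e(x-bu)\,du+o(1).$$
Split the integral at $\|u\|=A$ and sum over the cubes using (A.5). This yields
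$$\limsup_TE^*|Q\varphi(\xi_t)-h(\xi_t)|\le2\varepsilon\sup|\varphi|+C_\varepsilon\int_{\|u\|>A}W+C_{\varepsilon,A}\,\eta .$$
The right side is made small by choosing $\varepsilon$, then $A$, then $\eta$. For the limiting chain, the mean of $|P\varphi-h|$ at time $t$ is at most $\eta/\pi(\mathbf C)$.

Induction on $t$, starting from the ergodic theorem, now gives convergence of $E^*\prod_{s\le t}\varphi_s(\xi_s)$ for all $\varphi_s$ in a countable dense family of compactly supported Lipschitz functions. This implies the lemma. $\square$

**Proof of Theorem 3.1.** Divide $S\cap[-R-1,R+1]$ into $n\asymp1/b$ intervals with lengths in $[b/2,b]$. Their products are the $n^p$ cells of $\mathbf C$. Write $[x]$ for the cell of $x$. If $[Y_j]=[x]$, then $w_j(x)\ge c_0/(Tb^p)$ by (A.3). If also $Y_{j+1}\in\mathbf C$, then $[x^{(j)}]=[Y_{j+1}]$.

Choose $k_1$ with $k_1(1-p\delta)>p\delta$, and put $k_0=(k_1+2)p$. Take successive index intervals $\Lambda_1,\dots,\Lambda_{k_0}$ whose lengths and separations are of order $T$. Let $\mu_0$ be the unit mass at $[x]$, and define
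$$\mu_s(z)=\frac{c_0}{Tb^p}\sum_{j\in\Lambda_s,\ Y_j\in\mathbf C}\mu_{s-1}([Y_j])\,1\{Y_{j+1}\in z\}.$$
Then $Q^s(x,z)\ge\mu_s(z)$.

Let $(\mathcal A\mu)(z_1,\dots,z_p)=n^{-1}\sum_i\mu(z_2,\dots,z_p,i)$. This operator is positive and does not increase the supremum norm, and $\mathcal A^p\mu\equiv n^{-p}\|\mu\|_1$. By (C1), the mean of $\mu_s(z)$ with $\mu_{s-1}$ held fixed lies between constant multiples of $\mathcal A\mu_{s-1}(z)$. Put $\eta=CL^4/(Tb^p)$. By (A.1), simultaneously for all starting cells,
$$c\mathcal A\mu_{s-1}-\eta\|\mu_{s-1}\|_\infty\le\mu_s\le C\mathcal A\mu_{s-1}+\eta\|\mu_{s-1}\|_\infty .$$
Applying (A.1) to the total mass also gives $\|\mu_s\|_1\ge c\|\mu_{s-1}\|_1$. Thus $c\le\|\mu_s\|_1\le1$ for $s\le k_0$, and $p$ iterations give
$$cn^{-p}-C\eta\|\mu_s\|_\infty\le\mu_{s+p}\le Cn^{-p}+C\eta\|\mu_s\|_\infty .$$
The upper bound and the choice of $k_1$ imply $\|\mu_{k_1p}\|_\infty\le Cn^{-p}$. The lower bound then gives $\mu_{k_0-p}\ge cn^{-p}$ on every cell.

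Consider strings $j_i\in\Lambda_{k_0-p+i}$, $1\le i\le p$, with $Y_{j_i},Y_{j_i+1}\in\mathbf C$ and $[Y_{j_{i+1}}]=[Y_{j_i+1}]$ for $i<p$. The last $p$ picks form a given such string with probability at least $cn^{-p}(c_0/(Tb^p))^p$. The resulting state is $(X_{j_p+1},\dots,X_{j_1+1})$, whatever $x$ is. The sum of these lower bounds is the mass left after $p$ steps of the recursion started from the constant $cn^{-p}$. By the same total mass estimate it is bounded away from zero. This proves the minorization. Finally, $Q(x,\mathbf C)\ge\|\mu_1\|_1\ge c$. $\square$

### A.2. Exploration of the sample

Theorem 3.2 is trivial for compact $S$, since then $\tau=1$. In Sections A.2 and A.3, $S$ is unbounded. By (K1), $\sup W=W(0)$ and
$$\omega_{j+1}(x^{(j)})\ge\omega_j(x),\qquad j\le T-2.\tag{A.6}$$

Put $r=bL^{25/a}$, and call $\ell(x)=-\log d(x)\ge-L$ the *level* of $x$. A move from $x$ by the index $j$ is *short* if $\|x-Y_j\|\le r$, and *regular* if $w_j(x)\ge e^{-L^2}$. The following facts hold eventually.

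* Observed states and states in $\mathbf C$ have level at most zero.
* A move is irregular with probability at most $Te^{-L^2}$.
* A regular move from a level at most $3L^{24}$ is short, by the tail bound on $W$.
* If such a move ends outside $\mathbf C$, then $j\ne T-1$, because $\|Y_T\|\le R$. By (A.6) the level then rises by at most $L^2$.

In particular, from a level at most $2L^{24}$, the first $\min(\tau,L^2)$ moves are short except with probability at most $L^2Te^{-L^2}$.

*Tours.* Fix a nondegenerate compact interval $I\subset S\cap[-R,R]$, and let $f_0>0$ be the infimum of $f$ on $I\times I^p$. Let $\zeta_t$ be i.i.d. uniform on $[0,1]$ and independent of the data. A multiple $t\ge2p$ of $p$ is a *regeneration* if
$$Y_{t-p},Y_t\in I^p\quad\text{and}\quad\zeta_t\prod_{i=0}^{p-1}f(X_{t-i}|Y_{t-i-1})\le f_0^p .$$
Given a regeneration at $t$ and the past up to $t-p$, the state $Y_t$ is uniform on $I^p$. Cutting the series after time $t-p$, for every regeneration $t$, therefore produces independent pieces. We call them *tours* and number them from zero. Let $N_T$ be the number of the tour containing $X_T$.

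If $Y_j\notin I^p$, there is no regeneration in $[j,j+p]$. In that case $Y_j$ and $Y_{j+1}$ lie entirely within one tour. Given that tour up to $j$, its remainder is distributed as the original process started at $Y_j$ and stopped at the next cut. We call this the *free law*.

A state $y$ is *ordinary* if $V(y)\le T$ and if, for every $j$, the probability of no regeneration in $[j+p,j+L^5]$ given $Y_j=y$ is at most $1/T$.

**Lemma A.2.** *Almost surely, for all large $T$, tours $0,\dots,N_T$ have length at most $L^5$ and $Y_p,\dots,Y_T$ are ordinary. Moreover, for each $K_1$ there is $K_0\ge1$ such that, almost surely for large $T$, among the observations in any $K_1$ tours at most $K_0$ lie within $2r$ of another of them.*

**Proof.** The interval $[j+p,j+L^5]$ contains $L^2$ multiples of $p$ spaced at least $L^2+2p$ apart. Each is a regeneration with a fixed positive probability. The interval thus contains no regeneration with probability at most $(1-c)^{L^2}+L^2\beta(L^2)$, which is negligible. A union bound controls the lengths. Markov's inequality and another union bound give the second requirement for ordinary states. The first holds because $\int V\,d\pi<\infty$ implies $\max_{j\le T}V(Y_j)=o(T)$ almost surely.

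Now fix $K_1$ index intervals of length $L^5$ and read their values in time order. Mark a value if it is within $2r$ of an earlier one. By (C1), at least $i$ values are marked with probability at most $(CrL^{10})^i$. For a large constant $i$, this is summable even after a union bound over the $T^{K_1}$ choices of intervals. Unmarked values are more than $2r$ apart, so each marked value is within $2r$ of at most two of them. Hence $K_0=3i$ suffices. $\square$

Let $\Omega_T$ be the event that the first sentence of Lemma A.2 holds, that the bounds for $d$ in (A.3) hold on $\mathbf C$, and that $\|Y_T\|\le R$.

*The exploration.* Fix $N\le T$ and $K\le L^2$. Only tours $0,\dots,N$ take part, and indices are labelled by tour number and position. Initially a fixed set $\mathcal O$ of at most $p+1$ tours, including tour $N$, is *open*.

There are $K$ walkers. Their starting states $z_1,\dots,z_K$ are formed from the values in prescribed positions of the tours in $\mathcal O$. They are required to be farther than $r$ from $I^p$.

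At each move we draw new independent standard exponential clocks $E_j$. A walker at $x$ picks the *available* index $j$ that minimizes $E_j/\omega_j(x)$, and moves to $x^{(j)}$. An index is available if $\|x-Y_j\|\le r$ and it either belongs to an unopened tour or is the successor of that walker's previous pick. A pick in an unopened tour opens it. The part of that tour up to $j$ is its *head*, and the rest is its *tail*.

A walker stops when a move takes it into $\mathbf C$, or after $L^2$ moves. If no index is available for its first move, it does not move. Every pick has $Y_j\notin I^p$, so at later moves the successor of the previous pick is always available.

We abandon the exploration if the starting states do not exist or violate the requirement above. We also abandon it if an initial tour or a head is longer than $L^5$, or if a tour is opened at a state that is not ordinary.

Two schedules are used. In schedule I the walkers run one after another. In schedule II all walkers make their first moves, and then they resume one after another.

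We list the values as follows. The initial tours come first, and each head is listed when its tour is opened. Each tail follows its head, except that in schedule II a tail opened by a first move is listed when its walker resumes. A tail value is *late* if it is within $r$ of a value listed before it.

**Lemma A.3.** *There is $\rho<1$ such that the following hold, all events being intersected with the event that the exploration is not abandoned.*

(i) *Use schedule I with $z_1=\dots=z_K\in\mathbf C$, and fix $n\le L^2$ and $u\ge1$. Let $B_k$ be the event that a tail opened by walker $k$ has a late value, or that the walker makes $n$ moves and is then outside $\mathbf C$ with $V\ge u$. Then*
$$\mathbb P(B_1\cap\dots\cap B_K)\le2(C\rho^n/u+CrL^{18})^K .$$

(ii) *Use schedule II with $K$ fixed. The probability that some walker is outside $\mathbf C$ after $L^2$ moves, or that at least $K/3$ values are late, is at most $T^{-\delta K/3+o(1)}$.*

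*Here only the first $L^5$ values of each tail are listed.*

**Proof.** Record the initial tours and, at each move, the minimum $s$, the winning label and any newly opened tour. Given the tours, the minimum and the winner $j$ have joint density
$$\omega_j(x)\exp\Big\{-s\sum_{i\text{ available}}\omega_i(x)\Big\}.$$
This factorizes over tours. Indeed, states that straddle two tours lie in $I^p$ and are never available. By induction, given the record, the unopened tours are independent, and the original law of each is tilted by $\exp\{-\sum_i\phi(Y_i)\}$. The sum is over its indices, and
$$\phi(y)=\sum_{\text{moves so far}}s\,\frac{W((x-y)/b)}{W(0)}\,1\{\|x-y\|\le r\}.$$

Suppose a tour is opened at $j$, and include the current move in $\phi$. Given the earlier record, $s$ and the head, the tail has density $Z^{-1}\exp\{-\sum_{i>j}\phi(Y_i)\}$ with respect to the free law, where $Z$ is the normalizing constant. There are at most $L^4$ moves. Also, $\phi(Y_i)>0$ requires $X_i$ to be within $r$ of the first coordinate of a state from which a move was made. Since $Y_j$ is ordinary, (C1) gives
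$$Z\ge1-T^{-1}-2MrL^9 .$$

Define a second law $\bar{\mathbb P}$ for the record by giving each tail its free law and leaving all other conditional laws unchanged. The product of the at most $L^4$ factors $Z^{-1}$ is at most 2, so $\mathbb P\le2\bar{\mathbb P}$.

Under $\bar{\mathbb P}$, realize each tail as the beginning of a new, infinite copy of the process started at the end of its head. The conditional law of the next minimum, winner and head involves tail values only through those that walkers have already used. We may therefore generate the copies in either of two ways.

First generate their first $L^5$ values in the order of the list. Including values beyond the end of a tail can only increase the number of late values. The list has at most $3L^9$ entries. Each value of a copy is late with conditional probability at most $6MrL^9$. Hence, given the earlier walkers, a walker in schedule I produces a late value with probability at most $CrL^{18}$. In either schedule, at least $i$ values are late with probability at most $(CrL^{18})^i$.

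Alternatively, generate each value only when a walker uses it. If a walker at $x\notin\mathbf C$ picks $j$, then $\|Y_j\|>R$ and $X_{j+1}$ has conditional density $f(\cdot|Y_j)$. Both $\|x-Y_j\|$ and $\|x^{(j)}-Y_{j+1}\|$ are at most $r\to0$. By uniform continuity of $\log V$, the conditional mean of $V(x^{(j)})$ is at most $\rho V(x)$, with $\rho=(3+\lambda)/4$. For the first move, the corresponding bound is $C\min\{V(z_k),T\}$. The probability of being outside $\mathbf C$ with $V\ge u$ after $n$ moves is thus at most
$$C\rho^n\min\{V(z_k),T\}/u .$$

In schedule I both bounds hold conditionally on the earlier walkers, which proves (i). Part (ii) follows because $KT\rho^{L^2}$ is negligible. $\square$

*Comparison with the bootstrap chain.* Work on $\Omega_T\cap\{N_T=N\}$, with valid starting states. The exploration is then not abandoned. A first move from $x$ picks each available $j$ with probability at least $w_j(x)$.

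After that move, start a true bootstrap chain at the walker's position and drive it with the same clocks. As long as its moves are short, it agrees with the running walker, unless it picks an index $i$ in an open tour other than the successor $o$ of the previous pick. In that case we call the walker *deflected*.

A deflection implies $|X_i-X_o|\le r$. Here $X_o$ belongs to the tail most recently listed, and $X_i$ is either listed before $X_o$ or is a tail value listed after it. In schedule I, a deflected walker therefore has a late value in one of its own tails.

In schedule II, if all $K$ walkers are deflected, at least $K/3$ values are late. Indeed, each of the $K$ values $X_o$ is late or within $r$ of a late value. Tail values that are not late are more than $r$ apart, so at most two of them are within $r$ of any given value.

### A.3. Return to the bounded set

**Proof of Theorem 3.2(i).** Carry out the construction for two disjoint intervals $I$. Each $x\in\mathbf C\cap\mathcal E_T$ is farther than $r$ from at least one of the two cubes $I^p$. Use that construction, with schedule I, $K=L^2$ and all walkers starting at $x$.

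Let $\Pi=P_x^*(\tau>n,V(\xi_n)\ge u)$ with $n\le L^2$. Open tours contain at most $3L^9$ indices. By (A.3), their total weight $w_j(x)$ plus the probability of a move that is not short is at most $\eta=CL^9/(Tb^p)$. By the comparison above, given the tours and the clocks of earlier walkers, $B_k$ has probability at least $\Pi-\eta$. Lemma A.3 gives
$$E\big[(\Pi-\eta)_+^K;\ \Omega_T,\ N_T=N\big]\le2(C\rho^n/u+CrL^{18})^K .$$
Hence $\Pi>\eta+3(C\rho^n/u+CrL^{18})$ occurs on this event with probability at most $2\cdot3^{-L^2}$.

There are polynomially many choices of $N$, of the labels defining $x$, of $n\le L^2$ and of dyadic $u\le T$. The Borel–Cantelli lemma proves (i) for these values, with an error $T^{-\kappa+o(1)}$. The other values of $u$ follow by monotonicity. For $n>L^2$, use the bound for $P_x^*(\tau>L^2)$. $\square$

For part (ii), fix one interval $I$. Call $j$ *bad for $x$* if $\|x-Y_j\|\le r$ and if, with probability greater than $1/2$, the chain started at $x^{(j)}$ stays outside $\mathbf C$ at times $0,\dots,L^2-1$ and makes only short moves in that period.

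**Lemma A.4.** *There is $K_1$ such that eventually the following holds. Every set of at most $p$ of the tours $0,\dots,N_T$ is contained in a set $\mathcal B$ of at most $K_1$ tours for which*
$$\sum_{j\text{ bad for }x,\ j\text{ outside }\mathcal B}w_j(x)<L^{-6}$$
*at all $x\in\mathcal E_T\setminus\mathbf C$ with coordinates in the given tours.*

**Proof.** Choose $K$ with $\delta K/4>p+5$, and put $K_1=K+p+1$. Use schedule II with starting states outside $\mathbf C$. Let $\Pi$ be the probability, given the tours, that all $K$ first moves are made and pick bad indices.

Given such picks, the $K$ coupled bootstrap chains are independent. With probability at least $2^{-K}$ they all stay outside $\mathbf C$ and make short moves. Each walker is then either deflected or outside $\mathbf C$ after $L^2$ moves. By Lemma A.3(ii),
$$E[\Pi;\ \Omega_T,\ N_T=N]\le T^{-\delta K/4}.$$
There are $T^{p+1+o(1)}$ choices of $N$, the tours and the starting states. By Markov's inequality and the Borel–Cantelli lemma, eventually $\Pi\le1/T$ for all of them.

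Suppose the assertion fails for some set of tours. Open these tours and tour $N_T$. Choose $z_1,\dots,z_K$ adaptively, each time taking a state at which the bad indices outside the open tours have probability at least $L^{-6}$. All $K$ picks are then bad with probability at least $L^{-6K}$. At most $(pL^5)^{pK}$ sequences of starting states can arise. Some fixed sequence thus has $\Pi\ge L^{-6K}(pL^5)^{-pK}>1/T$, a contradiction. $\square$

**Proof of Theorem 3.2(ii).** Take $K_0$ from Lemma A.2 for this $K_1$. Call a state *favorable* if the chain started there visits $\mathbf C$ at one of the times $0,\dots,2L^5$ with probability at least $L^{-7}$.

*Step 1: states with slow return have few likely moves.* Suppose that
$$x\notin\mathbf C,\qquad\ell(x)\le2L^{24},\qquad P_x^*(\tau\le L^2)\le L^{-6}.\tag{A.7}$$
After a pick that is not bad, the probability is at least $1/2$ that either $\tau\le L^2$ or one of the first $\min(\tau,L^2)$ moves is not short. Indices that are not bad thus have total probability at most $3L^{-6}$.

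Apply Lemma A.4 to tours containing the coordinates of $x$. The indices in $\mathcal B$ with $\|x-Y_j\|\le r$ have total probability at least $1-4L^{-6}$. By Lemma A.2 there are at most $K_0$ of them. It follows that
$$-\sum_jw_j(x)\log w_j(x)\le\log2+\log K_0+4L^{-6}\log T\le H\tag{A.8}$$
for a constant $H$.

*Step 2: observed states are favorable.* Let $Y_i\notin\mathbf C$. Let $t\ge i$ be the first index with $Y_t\in\mathbf C$ or $P^*_{Y_t}(\tau\le L^2)>L^{-6}$. Since $Y_T\in\mathbf C$, we have $t\le T$. The states $Y_i,\dots,Y_{t-1}$ lie in one tour, so $t-i\le L^5$. Step 1 applies to all of them with the same $\mathcal B$.

At $Y_s$ the index $s$ has the largest weight. For all but $K_0$ values of $s$, it is the only index in $\mathcal B$ within distance $r$. The chain therefore follows the data from $Y_i$ to $Y_t$ with probability at least
$$K_0^{-K_0}(1-4L^{-6})^{L^5}\ge c .$$
It reaches $\mathbf C$ by time $L^5+L^2$ with probability at least $cL^{-6}\ge L^{-7}$.

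*Step 3: other states.* Kill the chain at its first irregular move or its first visit to $\mathbf C$. Put $\alpha=L^{-20}$. Let $\Phi=e^{\alpha\ell}$ while the chain is alive, and $\Phi=0$ afterwards. For each $x\notin\mathbf C$ with $\ell(x)\le L^{24}$, we construct a *round* of at most $3L^5$ moves such that
$$E_x^*\Phi(\text{end of round})\le(1-\alpha/2)\Phi(x).\tag{A.9}$$
Define constants
$$c_1=1,\qquad\gamma_k=4(pH+1)/c_k,\qquad c_{k+1}=c_ke^{-\gamma_k}/2,\qquad c_*=c_p/8 .$$

Suppose first that the unkilled chain visits a favorable state by time $p$ with probability at least $c_*$. Let the round have $p+2L^5$ moves. The chain is killed with probability at least $c_*L^{-7}$, and otherwise its level rises by at most $3L^7$. Since $(1-c_*L^{-7})e^{3\alpha L^7}\le1-\alpha/2$, (A.9) holds.

In the remaining case, let $\Gamma_0$ be the event that $\xi_0,\dots,\xi_p$ are unfavorable and the first $p$ moves are regular. Then $P_x^*(\Gamma_0)\ge1-2c_*$. End the round at the first time $\vartheta\le p$ at which the state is favorable or the preceding move was irregular, taking $\vartheta=p$ if there is none. Write
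$$\ell(\xi_{t+1})-\ell(\xi_t)=I_t-G_t,\qquad I_t=-\log w_{J_t}(\xi_t),\qquad G_t=\log\frac{d(\xi_{t+1})}{\omega_{J_t}(\xi_t)} .$$
If $J_t\ne T-1$, then (A.6) gives $G_t\ge0$ and $w_{J_t+1}(\xi_{t+1})\ge e^{-G_t}$.

Let $F_k$ be the event that $J_t=J_0+t$ for all $t<k$. On $F_p$ the state $\xi_p$ is an observed state, so Step 2 gives $P_x^*(F_p)<c_*<c_p$. As $P_x^*(F_1)=c_1$, there is $k<p$ with $P_x^*(F_k)\ge c_k$ and $P_x^*(F_{k+1})<c_{k+1}$. Consequently,
$$P_x^*(F_k,\ J_{k-1}\ne T-1,\ G_{k-1}\le\gamma_k)\le e^{\gamma_k}c_{k+1}=c_k/2 .$$
The event $\Gamma=\Gamma_0\cap\{G_{k-1}>\gamma_k\}$ thus has probability at least $c_k/2-2c_*\ge c_k/4$.

If the chain survives the round, its level rises by at most
$$\Psi=\sum_{t<\vartheta}\min(I_t,L^2)-\gamma_k1_\Gamma .$$
The states before time $\vartheta$ satisfy (A.7). By (A.8), $E_x^*\Psi\le pH-\gamma_kc_k/4=-1$. Since $|\Psi|\le CL^2$, we get $E_x^*e^{\alpha\Psi}\le1-\alpha+C\alpha^2L^4$. This proves (A.9).

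*Step 4: conclusion.* Start outside $\mathbf C$ at a level at most $L^2$, so that $\Phi\le2$. Run rounds until the chain is killed or a round ends above level $L^{24}$. By (A.9) and optional stopping, the latter happens with probability at most $2e^{-L^4}$. Since $\Phi\ge1/2$ while the chain is alive, more than $L^{23}$ rounds are needed with probability at most $4e^{-L^3/2}$.

These rounds take fewer than $D-1$ moves, and an irregular move occurs among the first $D$ with probability at most $DTe^{-L^2}$. This covers all observed starting states outside $\mathbf C$. It also covers starts in $\mathbf C$, since a regular move out of $\mathbf C$ ends at a level at most $L^2$. The sum of the three bounds is at most $e^{-L^2/2}$. $\square$

### A.4. Weak dependence and linear statistics

**Proof of Theorem 3.3.** Let $\varepsilon_k$ be the supremum of the probability that the chain avoids $\mathbf C$ during $[s,s+k]$. The supremum is over starts in $\mathbf C$ with $0\le s\le T$, and over admissible starts with $D\le s\le T$. Decomposing according to the last visit to $\mathbf C$ before $s$, Theorem 3.2 gives
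$$\varepsilon_k\le C\rho^k+DT^{-\kappa/2}1\{k<D\}+(T+1)e^{-L^2/2}\le C_Ak^{-A},\qquad1\le k\le T,$$
for every $A$.

Choose a constant $k_2$ with $\varepsilon_{k_2}\le1/2$, and put $k_3=k_0+k_2$. Let $x\in\mathbf C\cap\mathcal E_T$ and $k_3\le u\le T$. With probability at least $1/2$, the chain started at $x$ visits $\mathbf C$ during $[u-k_3,u-k_0]$. By Theorem 3.1 it then stays there until time $u-k_0$ with probability bounded below. Hence, for some $c\in(0,1)$,
$$Q^u(x,\cdot)\ge c\,\nu_T.\tag{A.10}$$

Let $\Delta(k)$ be the supremum of $\|Q^s(x,\cdot)-Q^{s'}(x',\cdot)\|$ over $x,x'\in\mathbf C\cap\mathcal E_T$ and $k\le s,s'\le T$. For $s,s'\ge k_3+k+k'$, apply (A.10) at times $s-k-k'$ and $s'-k-k'$, and cancel the common part $c\nu_T$. Each remainder has mass $1-c$ and is dominated by the law from which it came. All but $\varepsilon_k$ of its mass therefore reaches $\mathbf C$ within $k$ steps, leaving at least $k'$ further steps. The strong Markov property gives
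$$\Delta(k_3+k+k')\le(1-c)\Delta(k')+2\varepsilon_k .$$
Iterating $k$ times yields $\Delta(k(k_3+k))\le(1-c)^k+2\varepsilon_k/c$ whenever the argument is at most $T$. Since $\Delta$ is nonincreasing, $\Delta(k)\le C_Ak^{-A}$ for every $A$.

Put $\pi_T=Q^T(x^\circ,\cdot)$ for some $x^\circ\in\mathbf C\cap\mathcal E_T$. Stopping at the first visit to $\mathbf C$ from time $s$ on bounds the left side of (i) by $\varepsilon_{\lfloor k/2\rfloor}+\Delta(\lfloor k/2\rfloor)$. This proves (i).

By (i), the law of $\xi_s$ is within $o(1)$ of $\pi_T$, uniformly for $2D\le s\le T$. In turn, $\pi_T$ is within $\Delta(k)$ of the law at time $k$ of the chain in Lemma A.1. Apply that lemma for fixed $k$, and then let $k\to\infty$. Since $\pi(\cdot\,|\mathbf C)P^k\to\pi$ in total variation, (ii) follows. $\square$

**Proof of Theorem 4.1.** By polarization and the Cramér–Wold device, it suffices to treat real $g$. Let $Z_s^*=g(X_{p+s}^*,\dots,X_{p+s+m-1}^*)$. Choose $\kappa'<\kappa$ and $q'$ with $2<q'<q\kappa'$.

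Every bootstrap value is an observation. Eventually, therefore, $U(X_t^*)\le T$ and $|Z_s^*|\le CT^{1/q}$ on all bootstrap paths. The terms with $s<2D$ contribute $O(DT^{1/q})=o(\sqrt T)$ and may be omitted.

For $D\le s\le T$ and $u>\sup_{\mathbf C}V$, decompose according to the last visit to $\mathbf C$ before $s$. Theorem 3.2 gives
$$P^*(V(\xi_s)\ge u)\le C/u+DT^{-\kappa'}+(T+1)e^{-L^2/2}.$$
Since $U(X^*_{p+s})\le\min\{V(\xi_s),T\}$ and $q'/q<1$, integration and (G) yield, for the remaining terms,
$$E^*|Z_s^*|^{q'}\le C+CD\,T^{q'/q-\kappa'}\le C.\tag{A.11}$$

By Theorem 3.3(i), the strong mixing coefficients $\alpha^*(k)$ of these terms are at most $C_Ak^{-A}$ for every $A$. We use the covariance inequality
$$|\operatorname{Cov}(Z,Z')|\le8\alpha^{1-2/q'}\|Z\|_{q'}\|Z'\|_{q'},$$
where $\alpha$ is the strong mixing coefficient between $Z$ and $Z'$ (Doukhan, 1994, Section 1.2). Together with (A.11) it gives
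$$|\operatorname{Cov}^*(Z_s^*,Z_{s+k}^*)|\le C(1+k)^{-2}.\tag{A.12}$$

The finite-dimensional laws of $\{X_t\}$ are absolutely continuous. Theorem 3.3(ii), almost everywhere continuity of $g$ and (A.11) thus imply that the bootstrap means and the covariances at each fixed lag converge to their stationary counterparts, uniformly in $s$. By (A.12) and dominated convergence, the variance of a sum of $n$ consecutive terms is $n(\Sigma_g+o(1))$ whenever $n=n_T\to\infty$, uniformly in its position. This proves the first assertion, and also $\theta^*\to\theta$.

For the second, split the centered sum into blocks of length $n=\lfloor T^\varepsilon\rfloor$, separated by gaps of length $n'=\lfloor T^{\varepsilon/2}\rfloor$. By (A.12), the gaps and the last incomplete block together have variance $o(T)$. The joint characteristic function of the blocks differs from the product of their characteristic functions by at most $16T\alpha^*(n')\to0$.

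For independent copies of the blocks, divided by $\sqrt T$, the sum of the variances tends to $\Sigma_g$. By (A.11) and Minkowski's inequality, the sum of their absolute moments of order $q'$ is at most $CT^{1-q'/2}n^{q'-1}$. This tends to zero for small $\varepsilon$. Lyapunov's theorem gives the limit $N(0,\Sigma_g)$. Its distribution function is continuous, so convergence in $d_0$ follows.

All bounds are uniform over admissible starts. Finally, observed starts are admissible for every $R$, and $\mathbb P(T\notin\mathcal T_R)=\pi(\|x\|>R)$ tends to zero as $R\to\infty$. This gives convergence in probability. $\square$

### A.5. The counterexamples

We use Lévy's form of the Borel–Cantelli lemma: for events $H_n$ adapted to a filtration $(\mathcal F_n)$, almost surely $H_n$ occurs infinitely often if and only if $\sum_n\mathbb P(H_n|\mathcal F_{n-1})=\infty$.

**Proof of Proposition 5.1.** Put $h=\varepsilon T^{-1/p}$ and $A=1+3\sqrt p$. Call $y\in[0,1]$ *isolated* if $|y-X_{T-p-1}|>Ah$ and $\|Y_j-(y,\dots,y)\|>Ah$ for all $j\le T-p-1$.

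By (A.1), almost surely for large $T$, at most $CTh^{p-1}+L^4$ of these states lie within $Ah$ of the diagonal. Each excludes an interval of length at most $2Ah$. For small fixed $\varepsilon$, the isolated points therefore have measure at least $1/2$.

Let $H_T$ be the event that $y=X_{T-p}$ is isolated and that $X_{T-p+1},\dots,X_T$ are within $h$ of $y$. By (C1), its conditional probability given $X_1,\dots,X_{T-p-1}$ is at least $c/T$ for large $T$. Lévy's lemma along the multiples of $p+1$ shows that $H_T$ occurs infinitely often.

On $H_T$, let $x$ be within $h$ of $(y,\dots,y)$. Its squared Euclidean distance from $Y_{T-1}$ is at most $4ph^2$, and that from each $Y_j$ with $j\le T-2$ is at least $9ph^2$. Hence
$$1-w_{T-1}(x)\le T\exp\{-5ph^2/(2b^2)\},$$
which is negligible because $\delta>1/p$. The next state $x^{(T-1)}$ is again within $h$ of $(y,\dots,y)$.

Except with negligible probability, the chain started at $Y_{T-1}$ thus picks the index $T-1$ at every step. As $g$ is bounded, the bootstrap variance tends to zero along these sample sizes. The bootstrap law tends to the point mass at zero, while the sampling law tends to $N(0,\Sigma_g)$. $\square$

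**Proof of Proposition 5.2.** The assumptions hold by Section 5.1 with $s=1$. Let $M_t=\max(1,|X_1|,|\epsilon_2|,\dots,|\epsilon_t|)$, so that $|X_j|\le10M_t$ for $j\le t$.

The sequence $M_t$ increases infinitely often, and $\mathbb P(\epsilon_t>100u)\ge c\,\mathbb P(|\epsilon_t|>u)$ for $u\ge1$. By Lévy's lemma, $\epsilon_{T-1}>100M_{T-2}$ infinitely often. A second application shows that also $|\epsilon_T|\le1$ for infinitely many of these $T$.

For such $T$ we have $X_{T-1}\ge91M_{T-2}$. Each $x\in\{X_{T-1},X_T\}$ then satisfies $|x-X_j|\ge|x-X_{T-1}|+1$ for all $j\le T-2$. Hence $1-w_{T-1}(x)\le T\exp\{-1/(2b^2)\}$, and the argument ends as before. $\square$
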